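# Pricing for resource allocation and routing with quality of service requirements: a correction and an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoenescu and Teneketzis (2002) state that an auctioneer who adjusts resource prices can always lead an integrated-services network to a welfare-maximizing allocation and routing. We show that this is false under their assumptions, already for two users and two links. We then prove the conclusion for every instance in which it can hold, namely whenever some optimal allocation is a limit of market responses to prices. This class includes all instances with a competitive equilibrium, and all instances in which the admissible reservations of each service form a convex set. One mechanism serves the whole class. It observes only aggregate excess demand and prescribes how providers break ties; the prescription can be dropped if the optimum is attainable under every tie-breaking rule. The proof uses a concavity inequality and a telescoping sum in place of Scarf's algorithm. Convergence is asymptotic, and no rate is claimed.

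**Key words:** Pricing, Routing, Resource Allocation, Quality of Service, Revealed Preference

## 1 Introduction

A network that guarantees Quality of Service (QoS) must decide how many connections to admit, where to route them, and what to reserve for them on each link. These decisions should (i) meet the QoS requirements within the available capacity; (ii) maximize the users' total utility; and (iii) be reached without knowledge of the utility functions.

Resource prices are a standard way to reconcile these requirements [5, 6]. Thomas, Teneketzis and MacKie-Mason [12] used them for networks with fixed routes and strictly convex sets of admissible reservations. Stoenescu and Teneketzis [11] allowed a choice of route and arbitrary compact sets. Their main result [11, Theorem 2] asserts that a suitable price adjustment mechanism always leads to an optimal allocation. The argument applies Scarf's algorithm [10] on finer and finer grids and passes to a limit.

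A second approach minimizes the Lagrangian dual, for which excess supply is a subgradient. It appears in flow control [6], and in work on finding prices from aggregate demand alone [4, 7]. Its target is a competitive equilibrium. For single-path routing, however, Wang, Li, Low and Doyle [13] showed that an equilibrium exists exactly when there is no duality gap, and the gap can be positive [13, 14].

A duality gap does not by itself refute the theorem of [11], because prices can induce an optimal allocation without being equilibrium prices. We show that the theorem is nevertheless false, so it cannot be proved as stated. What we prove is that *a single mechanism, ignorant of the utilities, reaches the optimum whenever any sequence of prices and tie-breaking decisions does*. We also verify this condition directly for convex instances and for instances with an equilibrium.

The ingredients are known. Utility differences are recovered from demand along a price path in [9, Section 24] and in Ausubel's auction [1]. Removing constraints by rescaling toward a feasible point is the idea behind the radial methods of Renegar [8] and Grimmer [3]. For convex instances we use the logarithmic barrier [2]. We have not found their combination, or the resulting correction of [11], in the literature.

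Sections 2 and 3 set up the optimization problem. Section 4 contains the market, the mechanism, the proof and the counterexample. Section 5 gives two changes to the model under which no instance is excluded, and discusses the limits of the method.

## 2 Problem formulation

We use the model of [11] in shorter notation. A *service* $s=(i,j)$ is a connection type $j$ requested by user $i$, and the set $\mathbf S$ of services is finite. A *resource* $e\in\{1,\dots,d\}$ is a resource type at a particular link, and has capacity $R_e>0$.

Each service has finitely many routes $t$. Let $\mathbf F^{s,t}\subset\mathbb R_+^d$ be the set of reservations per connection that guarantee its QoS on route $t$, and put $\mathbf F_s=\bigcup_t\mathbf F^{s,t}$. Choosing $r_s\in\mathbf F_s$ amounts to choosing one route and one reservation for the whole service.

The number of connections of service $s$ is a real number $x_s\in[0,B]$. User $i$ has utility $u_i(x^i)$, where $x^i$ lists the demands for that user's services. We assume:

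**A1:** Each $u_i$ is continuous and strictly concave.

**A2:** Each $\mathbf F_s$ is nonempty and compact.

In [11] the utilities are also differentiable and locally non-satiated. Our main theorem needs neither property, and our examples have both.

An *allocation* is a point $a=(x,r)$ of the compact set $\mathbf A=[0,B]^{\mathbf S}\times\prod_s\mathbf F_s$. Its welfare, load and excess demand are the continuous functions
$$U(a)=U(x)=\sum_i u_i(x^i),\qquad y(a)=\sum_s x_s r_s,\qquad z(a)=y(a)-R .$$
The problem is
$$\max\{U(a): a\in\mathbf A,\ y(a)\le R\}. \tag{Max 1}$$

## 3 Existence of an optimal allocation

**Theorem 1** ([11])**.** *Under A1 and A2, Problem Max 1 has a solution.*

*Proof.* The feasible set is compact and contains the allocations with $x=0$, and $U$ is continuous. ∎

Let $U^*$ be the optimal value. By the same argument, some allocation $a^\circ=(x^\circ,r^\circ)$ maximizes $U$ subject to $y=0$. (Unless some service can be provided with no resources, $x^\circ=0$.) Adding a constant to $U$ changes no one's behavior, so we normalize
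$$U(a^\circ)=\max\{U(a):y(a)=0\}=0. \tag{3.1}$$

## 4 Market interpretation

### 4.1 Description of the market

A round of Algorithm (Q) of [11] runs as follows.

**Step 1:** The auctioneer announces resource prices $\lambda\in\mathbb R_+^d$.

**Step 2:** For each service, the provider chooses a *cheapest* reservation $r_s\in\arg\min_{v\in\mathbf F_s}\lambda\cdot v$ and quotes its cost $p_s=\lambda\cdot r_s$.

**Step 3:** Each user maximizes utility minus payment. Together they demand the maximizer $x$ of $U(x)-p\cdot x$ on $[0,B]^{\mathbf S}$.

**Step 4:** The auctioneer observes the excess demand $z(x,r)$.

In [11] a run ends when $z\le0$. Optimality is asserted there for a limit of infinitely many runs, on successively finer grids. We likewise let the auctioneer open a new run, at prices of his choice, whenever one ends.

We call the pair $(\lambda,r)$ an *offer*, and $a=(x,r)$ a *response* to $\lambda$. By Steps 2 and 3, a response satisfies
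$$U(a)-\lambda\cdot y(a)\ \ge\ U(b)-\lambda\cdot y(b)\qquad\text{for all } b\in\mathbf A. \tag{4.1}$$
The inequalities that define Steps 2 and 3 survive limits, so the pairs $(\lambda,a)$ with $a$ a response to $\lambda$ form a closed set. Strict concavity makes $x$ unique for each offer. As $\mathbf A$ is compact, the response is therefore a continuous function of the offer.

**Definition 1.** An instance is *attainable* if some solution of Max 1 is a limit of responses. A *tie-breaking rule* assigns to each $\lambda$ one cheapest $r$. The instance is *attainable under the rule* if some solution is a limit of responses that obey the rule.

On an instance that is not attainable, no mechanism can lead Algorithm (Q) to a solution, even along a subsequence and even with full knowledge of the utilities.

### 4.2 The market mechanism

Fix a sequence $(\lambda^n,r^n)_{n\ge1}$ that is dense in the set of offers. Such a sequence exists because every subset of a Euclidean space is separable. It depends only on the sets $\mathbf F_s$, which are known to the network, as in [11]. Write $\mathbf 1=(1,\dots,1)$, and define the *overload factor*
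$$\rho(a)=\max\Big\{1,\ \max_e \frac{y_e(a)}{R_e}\Big\}.$$

Stage $D=1,2,\dots$ of the mechanism consists of $D$ tests and a selection.

**Test $n$, for $n\le D$.** The auctioneer announces the rising prices
$$\lambda_k=\lambda^n+\frac kD\,\mathbf 1,\qquad k=0,1,\dots,D^2,$$
and the market gives responses $a_0,\dots,a_{D^2}$. The providers choose $r^n$ at $k=0$ and break later ties as they like. We call $a_0$ the *opening response*. The test receives the score
$$\sigma=\frac{1+W}{\rho(a_0)},\qquad\text{where}\quad W=\sum_{k=0}^{D^2-1}\lambda_k\cdot\big(y(a_k)-y(a_{k+1})\big). \tag{4.2}$$

**Selection.** The opening offer of a test with the highest score is made again. The response $a^D$ is the *outcome* of the stage.

Since $y=z+R$, the auctioneer can compute the scores from prices, capacities and aggregate excess demands.

We say that the mechanism *succeeds* if every cluster point of $(a^D)$ solves Max 1. By compactness, this means that the distance from $a^D$ to the set of solutions tends to zero.

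### 4.3 Analysis of the market

**Theorem 2.** *Assume A1 and A2.*

*(i) The mechanism succeeds on every attainable instance.*

*(ii) If an instance is attainable under every tie-breaking rule, the mechanism also succeeds when the providers ignore the $r^n$ and follow any rule of their own.*

*(iii) An instance is attainable if it has a competitive equilibrium, that is, a response $a$ to some $\lambda$ with $z(a)\le0$ and $\lambda\cdot z(a)=0$. It is also attainable if every $\mathbf F_s$ is convex. If the $\mathbf F_s$ are convex and cheapest reservations are unique at strictly positive prices, it is attainable under every rule.*

The last condition holds for fixed routes and strictly convex reservation sets, the setting of [12].

#### 4.3.1 Discussion

The proof concerns one continuous function on $\mathbf A$,
$$\varphi(a)=\frac{1+U(a)}{\rho(a)} .$$
Lemma 1 shows that its maximizers are exactly the solutions of Max 1. Lemma 2 shows that the score measures it. These two facts give (i) and (ii). Lemma 3 is used only for (iii).

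#### 4.3.2 Preliminary results

**Lemma 1.** *For every $a\in\mathbf A$ we have $\varphi(a)\le1+U^*$, with equality if and only if $a$ solves Max 1.*

*Proof.* Let $a=(x,r)$ and $\theta=1/\rho(a)\in(0,1]$. Serve the demand $\theta x+(1-\theta)x^\circ$ with the reservation $r_s$ if $x_s^\circ=0$, and with $r_s^\circ$ otherwise. In the second case $r^\circ_s=0$, because $y(a^\circ)=0$. The load is therefore at most $\theta y(a)\le R$. By concavity and (3.1), the welfare is at least $\theta U(a)$. Hence $\theta U(a)\le U^*$, and
$$\varphi(a)=\theta+\theta U(a)\le1+U^*.$$
Equality holds exactly when $\theta=1$ and $U(a)=U^*$. ∎

**Lemma 2.** *There are numbers $\varepsilon_D\to0$ such that every test of stage $D$ satisfies $\varphi(a_0)-\varepsilon_D\le\sigma\le\varphi(a_0)$, however ties are broken.*

*Proof.* Write $U_k=U(a_k)$, $y_k=y(a_k)$ and $m=D^2$. Let $C$ be an upper bound for both $U$ and $\mathbf 1\cdot y$ on $\mathbf A$. Applying (4.1) at $\lambda_k$ and at $\lambda_{k+1}$ gives
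$$\lambda_k\cdot(y_k-y_{k+1})\ \le\ U_k-U_{k+1}\ \le\ \Big(\lambda_k+\frac{\mathbf 1}{D}\Big)\cdot(y_k-y_{k+1}).$$
Summing over $k<m$, we obtain
$$W\ \le\ U_0-U_m\ \le\ W+C/D .$$
Next, (4.1) at $\lambda_m$ with $b=a^\circ$ gives $U_m\ge\lambda_m\cdot y_m\ge D\,\mathbf 1\cdot y_m$. Thus $\mathbf 1\cdot y_m\le C/D$, and
$$0\ \le\ U_m\ \le\ \delta_D:=\max\{U(a):\mathbf 1\cdot y(a)\le C/D\}.$$
By compactness and (3.1), $\delta_D\to0$. We conclude that $0\le U_0-W\le\varepsilon_D:=\delta_D+C/D$, and it remains to divide by $\rho(a_0)\ge1$. ∎

**Lemma 3.** *Suppose every $\mathbf F_s$ is convex, and let $\varepsilon>0$. Then some strictly positive $\lambda$ has a response $a$ with $z(a)\le0$ and $\lambda\cdot z(a)=-\varepsilon d$.*

*Proof.* Maximize $U+\varepsilon\sum_e\log(R_e-y_e)$ over the allocations with $y_e<R_e$ for all $e$. A maximizer $a=(x,r)$ exists, because $a^\circ$ is admissible, $\mathbf A$ is compact, and the objective tends to $-\infty$ as any $y_e$ approaches $R_e$. Put
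$$\lambda_e=\frac{\varepsilon}{R_e-y_e(a)}>0,$$
so that $\lambda\cdot z(a)=-\varepsilon d$.

Let $b=(x',r')\in\mathbf A$ and $0<\tau<1$. Serve the demand $(1-\tau)x+\tau x'$ by averaging $r_s$ and $r'_s$ with weights proportional to $(1-\tau)x_s$ and $\tau x'_s$, keeping $r_s$ if both weights vanish. The load is $(1-\tau)y(a)+\tau y(b)$. For small $\tau$, the choice of $a$ and the concavity of $U$ give
$$\tau\big(U(b)-U(a)\big)+\varepsilon\sum_e\log\Big(1-\tau\,\frac{y_e(b)-y_e(a)}{R_e-y_e(a)}\Big)\le0 .$$
Dividing by $\tau$ and letting $\tau\to0$ yields (4.1).

It follows that $r_s$ is cheapest whenever $x_s>0$. Replace the other $r_s$ by cheapest reservations, which changes neither $U$ nor $y$. By (4.1), $a$ is now a response to $\lambda$. ∎

#### 4.3.3 Proof of Theorem 2

Let $M_D$ be the largest value of $\varphi$ among the opening responses of stage $D$. By Lemmas 1 and 2,
$$M_D-\varepsilon_D\le\varphi(a^D)\le1+U^*.$$
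If $M_D\to1+U^*$, then every cluster point of $(a^D)$ has $\varphi=1+U^*$ and so solves Max 1 by Lemma 1. For (i) and (ii) it suffices to prove this limit.

(i) The offers $(\lambda^n,r^n)$ are dense and the response is continuous in the offer, so the opening responses are dense among all responses. By attainability, their closure contains a solution. Hence $M_D\to1+U^*$.

(ii) Let $\psi(\lambda)$ be the minimum of $\varphi$ over the responses to $\lambda$. It is lower semicontinuous, since the set of price-response pairs is closed and $\mathbf A$ is compact. Attainability under a rule that always picks a minimizer gives $\sup\psi=1+U^*$. The prices $\lambda^n$ are dense in $\mathbb R^d_+$, so $\sup_n\psi(\lambda^n)=1+U^*$ as well. Under any rule, $M_D\ge\max_{n\le D}\psi(\lambda^n)$, and the limit follows.

(iii) Taking $b$ optimal in (4.1) shows that every response $a$ to $\lambda$ satisfies $U(a)\ge U^*+\lambda\cdot z(a)$. An equilibrium is therefore a solution. In the convex case, Lemma 3 gives feasible responses with $U\ge U^*-\varepsilon d$, and any cluster point of these as $\varepsilon\to0$ is a solution. Their prices are strictly positive, so under the uniqueness hypothesis they obey every rule. ∎

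### 4.4 An instance that is not attainable

**Theorem 3.** *There is an instance that satisfies all the assumptions of [11] and is not attainable. Hence [11, Theorem 2] is false as stated.*

*Proof.* Take two parallel links with one resource type, capacities $R=(1,2)$, and $B=4$. Two users each request one service and have utility $\log(1+x_s)$. A connection needs one unit on either link, so
$$\mathbf F_1=\mathbf F_2=\{(1,0),(0,1)\}.$$
If both services use the same link, feasibility requires $x_1+x_2\le2$, and the welfare is at most $\log4$. If they use different links, the best welfare is $\log6$. Thus every solution has $x=(1,2)$ or $x=(2,1)$.

At any $\lambda$, however ties are broken, both users are quoted the price $\min(\lambda_1,\lambda_2)$. Every response, and every limit of responses, therefore has $x_1=x_2$. ∎

The example locates the error in Proposition 2 of [11], whose proof is omitted there. That proposition declares a price optimal if one cheapest routing gives $z\le0$ and, for each resource $e$ with positive price, some cheapest routing gives $z_e\ge0$. These routings need not coincide. At $\lambda=(\frac12,\frac12)$ both users demand one unit. Separate links give $z=(0,-1)$, and sharing the second link gives $z=(-1,0)$. The conditions hold, but the welfare is $\log4$.

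Nor can the theorem be rescued by computing an allocation afterward from the observed demands. Give both services to one user with utility
$$\log(1+x_1)+\log(1+x_2)-\big(\max\{0,x_1-x_2\}\big)^2,$$
or with the same function after exchanging $x_1$ and $x_2$. The subtracted term is nonnegative and vanishes on the diagonal, so at equal service prices both utilities produce the same demands as before. The market cannot tell them apart. Yet the unique optimal demand is $(1,2)$ for the first and $(2,1)$ for the second.

## 5 Discussion and conclusions

The counterexample depends on two features of the model: a service cannot be split, and it must be sold at minimum cost. Removing either one makes the conclusion hold for all instances.

**Corollary 1.** *Assume A1 and A2.*

*(a) If the connections of a service may be divided among routes and reservations, the mechanism succeeds on every instance of the resulting problem.*

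*(b) Suppose instead that services remain unsplit, the utilities are differentiable, and the auctioneer may prescribe any service prices $p\ge0$ and any $r\in\prod_s\mathbf F_s$, and observes $x$. Then a mechanism of the same form succeeds on every instance of Max 1.*

*Proof.* (a) Splitting replaces $\mathbf F_s$ by its convex hull, which is compact. Apply Theorem 2(i) and (iii).

(b) Take all pairs $(p,r)$ as offers. Let each test raise $p$ along $\mathbf 1$, and compute $W$ with $(p,x)$ in place of $(\lambda,y)$. Take $x^\circ=0$ and normalize $U(0)=0$. The proof of Lemma 1 is unchanged, and that of Lemma 2 holds after the same substitution. The proof of Theorem 2(i) then applies, provided that a solution $(x^*,r^*)$ is a response.

Lowering a demand preserves feasibility, so $\partial_sU(x^*)\ge0$ whenever $x_s^*>0$. Put $p_s=\max\{0,\partial_sU(x^*)\}$. For all $x\in[0,B]^{\mathbf S}$, concavity gives
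$$U(x)-U(x^*)\le\nabla U(x^*)\cdot(x-x^*)\le p\cdot(x-x^*).$$
Hence $(x^*,r^*)$ is the response to $(p,r^*)$. ∎

We close with three comments.

**Feasibility at a finite stage.** An outcome $a^D=(x^D,r^D)$ may exceed capacity. Admitting only the demand $x^D/\rho(a^D)$ is always feasible. When the mechanism succeeds, $\rho(a^D)\to1$, so the welfare of these feasible allocations tends to $U^*$.

**Attainability is weaker than equilibrium.** Delete one user from the instance of Theorem 3. The prices $(1,\frac13)$ induce the optimal demand $x=2$ on the second link. There is no equilibrium, because the unused link would have price zero and the demand would then be $4$. The dual function $\max_a[U(a)-\lambda\cdot z(a)]$ is minimized at $(\frac14,\frac14)$, where the demand is $3$ and fits on neither link. Theorem 2 thus covers instances in which dual optimal prices do not induce an optimal allocation.

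**Simplicity and speed.** The proof needs no fixed point theorem, primitive sets, pivoting rule or duality theorem. In exchange, the mechanism is an exhaustive search. Like [11], we prove no rate of convergence. For convex instances, dual methods such as those of [4, 6] remain the natural choice for computation.

## References

1. Ausubel LM (2006) An efficient dynamic auction for heterogeneous commodities. *American Economic Review* 96(3):602–629
2. Fiacco AV, McCormick GP (1968) *Nonlinear programming: sequential unconstrained minimization techniques*. Wiley, New York
3. Grimmer B (2021) Radial duality, Parts I and II. arXiv:2104.11179, arXiv:2104.11185
4. Ji Z, Mehta R, Telgarsky M (2017) Social welfare and profit maximization from revealed preferences. arXiv:1711.02211
5. Kelly FP, Maulloo AK, Tan DKH (1998) Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* 49:237–252
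6. Low SH, Lapsley DE (1999) Optimization flow control, I: basic algorithm and convergence. *IEEE/ACM Transactions on Networking* 7(6):861–874
7. Paes Leme R, Wong SC (2015) Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032
8. Renegar J (2016) "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization* 26(4):2649–2676
9. Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton
10. Scarf H (1973) *The computation of economic equilibria*. Yale University Press, New Haven
11. Stoenescu TM, Teneketzis D (2002) A pricing methodology for resource allocation and routing in integrated-services networks with quality of service requirements. *Mathematical Methods of Operations Research* 56:151–167
12. Thomas P, Teneketzis D, MacKie-Mason JK (2002) A market-based approach to optimal resource allocation in integrated-services connection-oriented networks. *Operations Research* 50(4):603–616
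13. Wang J, Li L, Low SH, Doyle JC (2005) Cross-layer optimization in TCP/IP networks. *IEEE/ACM Transactions on Networking* 13(3):582–595
14. Wang M, Tan CW, Xu W, Tang A (2011) Cost of not splitting in routing: characterization and estimation. *IEEE/ACM Transactions on Networking* 19(6):1849–1859
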